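# Sharp Rates for Stationary Points of the Smoothed Rank Correlation in High Dimensional Generalized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized regression model ties a response to a sparse linear index through an unknown monotone link. Han, Ji, Ji and Wang (2017) estimate the index by a stationary point of an $\ell_1$-penalized smoothed rank correlation. They prove consistency when the covariates are Gaussian, the point is near the truth, and the sample loss is convex there. This article removes these three conditions and determines how accurate the stationary points are. Let $s$ be the sparsity and $d\ge n$ the dimension. For a class of unknown, non-elliptical designs and suitable tuning, all stationary points in a ball of diverging radius have error $O\{(s\log d/n)^{1/3}\}$. No tuning improves the exponent $1/3$: once the penalty falls a logarithmic factor below our threshold, a probit model has spurious local minima. These minima are dense. Over a wide range of bandwidths, all sufficiently sparse stationary points in such a ball attain the minimax rate $(s\log d/n)^{1/2}$, and such points exist.

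## 1 Introduction

A response often increases with a linear combination of the covariates in a way that is hard to specify. Han (1987) described this situation by the generalized regression model

$$
Y=D\circ\Lambda(X^\top\beta^*,\epsilon),\qquad X,\beta^*\in\mathbb R^d. \tag{1.1}
$$

The function $D$ is nondecreasing, $\Lambda$ is strictly increasing in both arguments, and $\epsilon$ is independent of $X$. The two functions and the laws of $X$ and $\epsilon$ are unknown. We observe $n$ independent copies of $(Y,X)$ and wish to estimate a sparse $\beta^*$, normalized by $\beta_1^*=1$.

### 1.1 A motivating question

Han's estimator maximizes Kendall's tau between $Y$ and $X^\top\beta$. Han, Ji, Ji and Wang (2017), henceforth HJJW, smooth this criterion at bandwidth $1/\alpha$ and add an $\ell_1$ penalty of level $\lambda$. The objective remains nonconvex, so a descent method can only be expected to return a stationary point. For which $(\alpha,\lambda)$ can such a point be trusted, and how accurate is it?

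### 1.2 Existing works on generalized regression

The main theorem of HJJW gives consistency of a stationary point lying in a small neighbourhood of $\beta^*$. It assumes a Gaussian design, convexity of the *sample* loss on that neighbourhood, and convergence to zero of a uniform deviation term. Its proof bounds the error by $(s\log d/n)^{1/6}$ plus the square root of that term.

Lin and Peng (2013) obtained root-$n$ theory for a penalized smoothed criterion in low dimensions. Fan, Han, Li and Zhou (2020) proved the rate $\sqrt{d/n}$ for the global maximizer of the unsmoothed criterion when $d=o(n)$. Ma and Cai (2025) gave a nonasymptotic version, up to logarithms. Shin and Todorov (2021) computed global and best-subset maximizers by integer programming. None of these works describes the stationary points.

Other estimators reach the sparse parametric rate under Gaussian or elliptical assumptions (Plan and Vershynin, 2016; Tan, 2016). For general designs and a Lipschitz monotone mean function, Dai, Song, Barber and Raskutti (2022) gave an efficient algorithm with error $s^{1/2}n^{-1/3}\log(nd)$.

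### 1.3 Overview of key results

We study the objective of HJJW unchanged. Suppose that $d\ge n$ and that the design has smooth projections. Write $\lambda_0=\sqrt{\log d/n}$ and $\delta=\lambda_0\sqrt s$.

| Result | Points covered | Penalty | Error |
|---|---|---|---|
| HJJW | near $\beta^*$, sample loss assumed convex | $\lambda\asymp\alpha\lambda_0$ | $\delta^{1/3}$ plus an unquantified term |
| Corollary 3.4(a) | all stationary points in a ball of diverging radius | $\lambda\asymp\alpha\lambda_0$ | at most $C\delta^{2/3}$ |
| Theorem 3.6(ii) | worst local minimizer in a probit model | any $\lambda$, any $\alpha\ge1$ | at least $c(\delta/\log n)^{2/3}$ |
| Corollary 3.4(b) | all sparse stationary points in a ball of diverging radius | $\lambda\asymp\lambda_0$ | at most $C\delta$ |

The ball can be replaced by the whole parameter space when $\lambda s$ is small.

There are thus two penalty levels. The usual level $\lambda_0$ controls sparse stationary points. The larger level $\alpha\lambda_0$ is sufficient for controlling the dense ones too, and it is necessary up to a factor $\log n$. Balancing this larger penalty against the smoothing bias $\alpha^{-2}$ gives the exponent $1/3$.

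### 1.4 Other related works

Loh and Wainwright (2015) and Mei, Bai and Montanari (2018) control all stationary points of penalized nonconvex losses whose shape is fixed. Here the loss approaches a step function as $n$ grows. Feng, Ning and Zhao (2022) allow a shrinking bandwidth in a threshold problem, and assume restricted strong convexity. Zhang, Wainwright and Jordan (2017) prove lower bounds for the worst local minimum of penalized least squares, using ill-conditioned designs. Our lower bound uses a standard Gaussian design.

Several proof ideas have earlier sources.

- The sign argument for the population gradient parallels that of Diakonikolas, Kontonis, Tzamos and Zarifis (2020) for halfspaces.
- Counting active coordinates through the optimality conditions comes from lasso theory (Bickel, Ritov and Tsybakov, 2009).
- The decreasing thresholds in Proposition 3.5 follow the homotopy approach of Xiao and Zhang (2013).
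- The lower bound uses the quotient property (Wojtaszczyk, 2010), the observation that sparse interpolators are inaccurate (Chatterji and Long, 2022), and a decoupling step in the spirit of leave-one-out analysis (El Karoui et al., 2013).

### 1.5 Paper organization

Section 2 defines the estimator. Section 3 treats the approximation error, then the stochastic error, and then states the main results. Section 4 discusses limitations. The appendix contains the proofs.

### 1.6 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_0$ for the support size, and $e_j$ for a standard basis vector. The vector $\beta_{-1}$ is $\beta$ without its first entry. The $n\times d$ design matrix is $\mathbb X$, and $\mathbb X_T$ consists of its columns in $T$. The positive constants $c,C$ depend only on the constants in the assumptions and may change between appearances. Throughout,

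$$
\ell=\log(d\vee n),\qquad \lambda_0=\sqrt{\ell/n},\qquad \delta=\lambda_0\sqrt s,\qquad A=\lambda/\lambda_0 .
$$

## 2 Problem setup and methods

Let $F$ be a distribution function with an even density $K$. Put $K_\alpha(t)=\alpha K(\alpha t)$ and $S_{ij}=\operatorname{sign}(Y_i-Y_j)$. On $\{\beta:\beta_1=1\}$, the objective of HJJW is

$$
Q(\beta)=\hat{\mathcal L}(\beta)+\lambda\|\beta_{-1}\|_1,\qquad
\hat{\mathcal L}(\beta)=-\frac{2}{n(n-1)}\sum_{i<j}F\{\alpha S_{ij}(X_i-X_j)^\top\beta\}.
$$

Let $\mathcal L=\mathbb E\hat{\mathcal L}$. Gradients are taken in all $d$ coordinates. We have

$$
-\nabla\hat{\mathcal L}(\beta)=\mathbb X^\top u(\mathbb X\beta),\qquad
u_i(z)=\frac{2}{n(n-1)}\sum_{j\ne i}S_{ij}K_\alpha(z_i-z_j). \tag{2.1}
$$

A point $\hat\beta$ with $\hat\beta_1=1$ is *stationary* if $-\nabla_j\hat{\mathcal L}(\hat\beta)\in\lambda\,\partial|\hat\beta_j|$ for every $j\ge2$. Every local minimizer of $Q$ is stationary.

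Put $b^*=\beta^*/\|\beta^*\|$. The link and the noise enter the upper bounds only through

$$
h(m,t)=\mathbb E\big[S_{12}\mid X_1^\top b^*=m+t/2,\ X_2^\top b^*=m-t/2\big].
$$

Under (1.1), $h$ is odd and nondecreasing in $t$.

## 3 Theory

Fix constants $M\ge1$, $\sigma>0$ and $r_0\in(0,1]$, and let $d\ge3$. A translation of $X$ changes neither the model nor $Q$, so the origin below may be placed anywhere. The exponent $q\in\{1,2\}$ records the smoothness of the design.

**(A0)** We have $\|\beta^*\|\le M$ and $s\ell\le n/4$. Some $\beta^\circ$ satisfies $\beta_1^\circ=1$, $\|\beta^\circ\|_0\le s$ and $\|\beta^\circ-\beta^*\|\le M\alpha^{-q}$.

**(A1)** For every $3\times d$ matrix $O$ with orthonormal rows, $OX$ has a density $p$ with $p(x)\le Me^{-\|x\|^2/\sigma^2}$. The joint density of its first two coordinates is at least $1/M$ on the centred disc of radius $3r_0$. If $q=2$, then $p$ is also continuously differentiable, with $\|\nabla p(x)\|\le Me^{-\|x\|^2/\sigma^2}$.

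**(A2)** The density $K$ is even, absolutely continuous and nonincreasing on $[0,\infty)$, and $K(t)+|K'(t)|\le Me^{-|t|/M}$ almost everywhere.

**(A3)** For $0<t\le r_0$,

$$
\int_{-r_0}^{r_0}h(m,t)\,dm\ge t/M,\qquad \int_{\mathbb R}h(m,t)e^{-m^2/\sigma^2}dm\le Mt .
$$

For an exactly sparse $\beta^*$, take $\beta^\circ=\beta^*$ in (A0). Assumption (A1) holds with $q=2$ for any mixture of Gaussians whose means have bounded norm and whose covariance eigenvalues are bounded above and below. It requires no symmetry. The sigmoid, Gaussian and double exponential smoothers of HJJW satisfy (A2).

Assumption (A3) replaces their condition on the Hessian of the unsmoothed population criterion. It holds in two standard cases.

- Let $Y=G(X^\top\beta^*+\epsilon)$, with $G$ strictly increasing and $\epsilon$ having a fixed square-integrable density. Then $h(m,t)=\mathbb P(|\epsilon_1-\epsilon_2|\le\|\beta^*\|t)\asymp t$ on $(0,r_0]$.
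- Let $Y$ be binary, with $g(t)=\mathbb P(Y=1\mid X^\top b^*=t)$. It suffices that $g(r_0/2)-g(-r_0/2)\ge1/M$. The function $g$ may jump.

For a Gaussian design with eigenvalues in $[1/M,M]$, (A3) may be replaced by

**(A3′)** $\quad t/M\le H(t)\le Mt$ on $(0,r_0]$, where $H(t)=\mathbb E[S_{12}\mid (X_1-X_2)^\top b^*=t]$.

### 3.1 Approximation error

The first lemma describes the population gradient on the whole parameter space.

**Lemma 3.1.** *Assume (A0)–(A3), $\alpha\ge C$ and $\beta_1=1$. Let $\bar\beta$ be $\beta^*$ or $\beta^\circ$. If $\|\beta\|\le5M$, then*

$$
\|\nabla\mathcal L(\beta)\|\le C(\|\beta-\bar\beta\|+\alpha^{-q}),\qquad
\langle\nabla\mathcal L(\beta),\beta-\bar\beta\rangle\ge c\|\beta-\bar\beta\|^2-C\alpha^{-2q}. \tag{3.1}
$$

*If $\|\beta\|>5M$, then*

$$
\|\nabla\mathcal L(\beta)\|\le C/\|\beta\|,\qquad \langle\nabla\mathcal L(\beta),\beta-\bar\beta\rangle\ge c/\|\beta\|. \tag{3.2}
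$$

The case $\bar\beta=\beta^*$ uses no sparsity. HJJW assume that the minimizer of $\mathcal L$ over a small ball around $\beta^*$ is sparse. At that minimizer the inner product in (3.1), with $\bar\beta=\beta^*$, is nonpositive. It therefore lies within $C\alpha^{-q}$ of $\beta^*$ and can serve as $\beta^\circ$. So (A0) also covers their notion of sparsity.

### 3.2 Stochastic error

Each summand of $\nabla\hat{\mathcal L}$ can be of order $\alpha$. At sparse points, however, the leading fluctuation is free of $\alpha$. Let $\mathcal E=\nabla\hat{\mathcal L}-\nabla\mathcal L$.

**Lemma 3.2.** *Assume (A1) and (A2). With probability at least $1-C/(d\vee n)$, the following two statements hold. For every $T\subset\{1,\dots,d\}$,*

$$
\|\mathbb X_T\|\le C\sqrt{n+|T|\ell}. \tag{3.3}
$$

*For every $\alpha\in[1,n]$, every $T$ with $\kappa:=|T|\ell/n\le1$, and every $\beta$ supported in $T$ with $1\le\|\beta\|\le n^2$,*

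$$
\|\mathcal E(\beta)_T\|+|\langle\mathcal E(\beta),\beta\rangle|\le C\Big\{\sqrt\kappa+\alpha\kappa^2\sqrt{\log(e/\kappa)}\Big\}. \tag{3.4}
$$

### 3.3 Main results

#### 3.3.1 Upper bounds

Define $r_n=\lambda\sqrt s+\alpha^{-q}$. Given $c_0>0$, let $k_n$ be the largest integer $k\in[0,n/\ell]$ for which $\kappa=k\ell/n$ satisfies

$$
\alpha\kappa^{3/2}\sqrt{\log(e/\kappa)}\le c_0A. \tag{3.5}
$$

The left side is taken to be zero at $\kappa=0$, and it is increasing on $[0,1]$. Up to a logarithm, $k_n$ is of order $(n/\ell)\min\{1,(A/\alpha)^{2/3}\}$.

**Theorem 3.3.** *Assume (A0)–(A3). There are constants $c_0,C_0,c,C$ such that, if $C_0\le\alpha\le n$ and $\lambda\ge C_0\lambda_0$, the following hold with probability at least $1-C/(d\vee n)$.*

*(i) Every stationary point with $\|\hat\beta\|_0+s\le k_n$ and $\|\hat\beta\|\le c/(\lambda\sqrt s)$ satisfies*

$$
\|\hat\beta-\beta^*\|\le Cr_n,\qquad \|\hat\beta\|_0\le Cr_n^2/\lambda^2. \tag{3.6}
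$$

*(ii) The condition on $\|\hat\beta\|_0$ in (i) can be dropped if $\lambda\ge C_0\alpha\lambda_0$. The condition on $\|\hat\beta\|$ can be dropped if $\lambda s\le c$. If both inequalities hold, every stationary point satisfies (3.6).*

*(iii) If $r_n\le c$ and $Cr_n^2/\lambda^2<k_n$, then $Q$ has a local minimizer satisfying (3.6).*

**Corollary 3.4.** *Assume (A0)–(A3) and $\delta\to0$. With probability tending to one, stationary points of each kind below exist, and all of them obey the stated bound.*

*(a) Let $\alpha=\delta^{-1/(q+1)}$ and $\lambda=C_0\alpha\lambda_0$. Stationary points with $\|\hat\beta\|\le c\delta^{-q/(q+1)}$ have error at most $C\delta^{q/(q+1)}$. For $q=2$ this is $C(s\ell/n)^{1/3}$, and no norm restriction is needed if $s\le c(n/\ell)^{2/5}$.*

*(b) Let $\lambda=C_0\lambda_0$ and*

$$
\delta^{-1/q}\le\alpha\le\min\Big\{n,\ c\,\delta^{-3}/\sqrt{\log(1/\delta)}\Big\}.
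$$

*Stationary points with $\|\hat\beta\|\le c/\delta$ and $\|\hat\beta\|_0+s\le k_n$ have error at most $C\sqrt{s\ell/n}$.*

The corollary follows by substitution: in both cases $r_n\le2\lambda\sqrt s\to0$, and $k_n$ exceeds a large multiple of $s$.

Our class contains the Gaussian linear model, for which the minimax error is of order $\sqrt{s\log(d/s)/n}$ (Raskutti, Wainwright and Yu, 2011). The rate in (b) is therefore optimal when $d\ge n$ and $2\le s\le d^{1-c}$.

The same rate can be reached from a fixed starting point in $O(\log n)$ gradient evaluations. Write $\operatorname{soft}(x,\tau)=\operatorname{sign}(x)(|x|-\tau)_+$.

**Proposition 3.5.** *In the setting of Corollary 3.4(b), there are constants $\gamma,\omega,C_1$ with the following property. Put $R_t=\max\{2M(1-\omega)^t,C_1\lambda\sqrt s\}$. Start at $\beta^0=e_1$, keep the first coordinate equal to one, and iterate*

$$
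\beta_j^{t+1}=\operatorname{soft}\big(\beta_j^t-\gamma\nabla_j\hat{\mathcal L}(\beta^t),\ \omega R_t/\sqrt s\big),\qquad j\ge2 .
$$

*With probability tending to one, $\|\beta^t-\beta^*\|\le CR_t$ for all $t$.*

#### 3.3.2 Lower bounds

The gap between parts (a) and (b) of the corollary is a property of $Q$ itself. Consider the probit model

$$
X\sim N(0,I_d),\quad \epsilon\sim N(0,1),\quad Y=\mathbb 1(X^\top\beta^*+\epsilon>0),\quad \beta^*=e_1+\beta^\dagger, \tag{3.7}
$$

where $\beta_1^\dagger=0$, $\|\beta^\dagger\|=1$ and $\|\beta^*\|_0=s\le n/(4\ell)$. It satisfies (A0), (A1) and (A3) with $q=2$.

**Theorem 3.6.** *Let $K$ be a fixed positive log-concave density satisfying (A2), such as any of the three used by HJJW. Assume (3.7), $d\ge n^2$ and $n\to\infty$. Let $\alpha\ge1$ and $\lambda>0$ be deterministic sequences. Each conclusion below holds with probability tending to one.*

*(i) If $\lambda\le c\,\alpha\lambda_0/\log n$, then $Q$ has a local minimizer $\tilde\beta$ with*

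$$
\|\mathbb X(\tilde\beta-\beta^*)\|\ge c\sqrt n,\qquad \|\tilde\beta-\beta^*\|\ge c/\sqrt{\log d}. \tag{3.8}
$$

*If also $\lambda\ge\lambda_0$, it can be chosen so that $\|\tilde\beta\|\le C$ and $X_i^\top\tilde\beta>X_j^\top\tilde\beta$ whenever $Y_i>Y_j$.*

*(ii) Fix $L\ge2$. Suppose that $d\le n^L$ and that $s$ is odd with $3\le s\le n^{1-1/L}$. Let half of the nonzero entries of $\beta^\dagger$ equal some $\varsigma>0$, and let the other half equal $2\varsigma$. Then, whatever $\alpha$ and $\lambda$ are, $Q$ has a local minimizer $\tilde\beta$ with*

$$
\|\tilde\beta-\beta^*\|\ge c\Big(\frac{s}{n\log n}\Big)^{1/3},
$$

*where $c$ depends only on $K$ and $L$.*

Take $s\le c(n/\ell)^{2/5}$ in the setting of (ii). Under the best tuning, the largest error among *all* stationary points then lies between $c\{s/(n\log n)\}^{1/3}$ and $C(s\log n/n)^{1/3}$.

## 4 Discussions

Stationarity and a bounded norm do not certify the minimax rate for this objective. Adding a bound on the support size does, and the support size can be read from the fitted vector.

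Our assumptions are not weaker than those of HJJW in every respect. We use one unimodal smoother for all pairs, with an exponentially decaying derivative, and we bound $\|\beta^*\|$. Like them, we keep a population curvature condition.

Several questions remain open. A factor $\log n$ separates the sufficient and the necessary penalty levels. We have not shown that $k_n$ is the exact sparsity threshold when $A\ll\alpha$. Theorem 3.6 shows that bad local minima exist, but not that a given algorithm finds them. Finally, the iterates in Proposition 3.5 are accurate but are not claimed to be exactly stationary.

## Appendix A Proofs

### A.1 Proof of Lemma 3.1

Put $\rho=\|\beta\|$ and $r=\|\beta-\beta^*\|$. Write $\beta=\mu b^*+\nu b_2$, where $\nu\ge0$ and $b_2$ is a unit vector orthogonal to $b^*$. Let $(\mu,\nu)=\rho(\cos\theta,\sin\theta)$. Comparing first coordinates gives $|\mu/\|\beta^*\|-1|\le\nu$, and hence

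$$
r/(2M)\le\nu\le r. \tag{A.1}
$$

Let $b_3$ be any unit vector orthogonal to $b^*$ and $b_2$. All bounds below are uniform in $b_3$, so they control the full gradient.

**Step 1: a signed density.** Let $(t,x)$, with $x=(w,v)$, be the coordinates of $X_1-X_2$ along $(b^*,b_2,b_3)$. The signed measure $\mathbb E[S_{12};(t,x)\in\cdot\,]$ has density

$$
\varphi(t,x)=\int h(m,t)\int_{\mathbb R^2}p(m+\tfrac t2,y+\tfrac x2)\,p(m-\tfrac t2,y-\tfrac x2)\,dy\,dm .
$$

Since $|h|\le1$, the upper bound in (A3) extends to all $t>0$ with a larger constant. Assumptions (A1) and (A3) now give

$$
t\varphi\ge0,\qquad |\varphi(t,x)|\le C|t|e^{-c(t^2+\|x\|^2)},\qquad \int|\varphi(t,w,v)|\,dv\ge c|t|\quad(|t|,|w|\le r_0). \tag{A.2}
$$

In the product of the two densities, replacing $x$ by $-x$ has the same effect as replacing $t$ by $-t$. If $q=2$, the mean value theorem therefore gives

$$
|\varphi(t,x)-\varphi(t,-x)|\le Ct^2e^{-c\|x\|^2}. \tag{A.3}
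$$

Under (A3′), $X_1+X_2$ is independent of $X_1-X_2$. Then $\varphi$ is $H(t)$ times a centred Gaussian density, and (A.2)–(A.3) again hold.

The components of $-\nabla\mathcal L(\beta)$ along $(b^*,b_2,b_3)$ are

$$
\int(t,x)\,\varphi(t,x)K_\alpha(\mu t+\nu w)\,dt\,dx. \tag{A.4}
$$

**Step 2: bounds at every angle.** Set $y=t\cos\theta+w\sin\theta$ and $y'=-t\sin\theta+w\cos\theta$. Then $t=y\cos\theta-y'\sin\theta$, and the kernel in (A.4) equals $\rho^{-1}K_{\alpha\rho}(y)$. By (A.2) and $|t|\le|y|+|y'|\sin\theta$,

$$
\rho\|\nabla\mathcal L(\beta)\|\le C(\sin\theta+\alpha^{-1}),\qquad
\rho|\langle\nabla\mathcal L(\beta),\beta\rangle|\le C\alpha^{-1}(\sin\theta+\alpha^{-1}).
$$

The integrand of the first component of (A.4) is nonnegative. Restricting its domain gives

$$
-\rho\langle\nabla\mathcal L(\beta),\beta^*\rangle\ge c\int_{|y|,|y'|\le r_0/2}(y\cos\theta-y'\sin\theta)^2K_{\alpha\rho}(y)\,dy\,dy'\ge c\sin^2\theta ,
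$$

because the cross term integrates to zero.

If $\rho>5M$, then $\sin\theta\ge1/(4M)$ by (A.1), and (3.2) follows for $\bar\beta=\beta^*$. If $\rho\le5M$, then $\sin\theta\asymp r$, and (3.1) follows for $\bar\beta=\beta^*$ and $q=1$. The same bounds prove the case $q=2$ when $r\ge C'/\alpha$, with $C'$ a large constant.

**Step 3: $q=2$ and $r<C'/\alpha$.** For large $\alpha$ we have $3/4\le\mu\le2M$ and $\nu\le1/4$. Moreover,

$$
\int t^2e^{-c\|x\|^2}K_\alpha(\mu t+\nu w)\,dt\,dx\le C(\nu^2+\alpha^{-2})\le C\alpha^{-2}. \tag{A.5}
$$

Hence the $b^*$ component of the gradient is $O(\alpha^{-2})$.

Put $J=K_\alpha(\mu t-\nu w)-K_\alpha(\mu t+\nu w)$. Substitute $x\mapsto-x$ in (A.4), and apply (A.3) and (A.5). The $(b_2,b_3)$ components of $\nabla\mathcal L(\beta)$ become

$$
\tfrac12\int x\,\varphi J\,dt\,dx+O(\alpha^{-2}).
$$

Unimodality of $K$ gives $twJ\ge0$, so $\int|tJ|\,dt=|\int tJ\,dt|=2\nu|w|/\mu^2$. With (A.2), this yields $\|\nabla\mathcal L(\beta)\|\le C(\nu+\alpha^{-2})$.

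For $|w|\le r_0<|t|$, (A2) gives $|J|\le C\nu|w|\alpha^2e^{-\alpha|t|/(2M)}$. For large $\alpha$, the range $|t|\le r_0$ therefore carries at least half of $\int|tJ|\,dt$. Since $w\varphi J\ge0$, the last part of (A.2) yields $b_2^\top\nabla\mathcal L(\beta)\ge c\nu-C\alpha^{-2}$. Consequently

$$
\langle\nabla\mathcal L(\beta),\beta-\beta^*\rangle\ge c\nu^2-Cr\alpha^{-2}\ge cr^2-C\alpha^{-4}.
$$

**Step 4: passing to $\beta^\circ$.** Replacing $\beta^*$ by $\beta^\circ$ changes each inner product by at most $M\alpha^{-q}\|\nabla\mathcal L(\beta)\|$. This is absorbed by Young's inequality in (3.1), and by taking $\alpha$ large in (3.2). ∎

### A.2 Proof of Lemma 3.2

By (A1), $v^\top X$ is sub-Gaussian uniformly over unit vectors $v$. Bernstein's inequality, a net of the unit sphere in $\mathbb R^T$, and a union bound over $T$ give (3.3).

For (3.4) we use the inequality of Giné, Latała and Zinn (2000); see also Giné and Nickl (2016, Section 3.4.3). Let $f$ be a bounded, symmetric, completely degenerate kernel of i.i.d. variables $W_i$. With probability at least $1-Ce^{-x}$,

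$$
\Big|\sum_{i\ne j}f(W_i,W_j)\Big|\le C\Big\{n\|f\|_{L^2}\sqrt x+n\|f\|_{L^2\to L^2}\,x+\sqrt{n\|\mathbb E_2f^2\|_\infty}\,x^{3/2}+\|f\|_\infty x^2\Big\}. \tag{A.6}
$$

Here $\mathbb E_j$ integrates the $j$th argument, and $C$ is universal.

**Step 1: reduction.** Write $k=|T|$, $\rho=\|\beta\|$, $b=\beta/\rho$, $a=\alpha\rho\in[1,n^3]$ and $z_i=b^\top X_i$. Let $v$ be a unit vector supported in $T$. Both $-\rho v^\top\nabla\hat{\mathcal L}(\beta)$ and $-a\beta^\top\nabla\hat{\mathcal L}(\beta)$ have the form

$$
U=\frac1{n(n-1)}\sum_{i\ne j}S_{ij}\,\xi_i\,\phi_a(z_i-z_j),\qquad \phi_a(t)=a\phi(at).
$$

In the first case $\xi_i=2v^\top X_i$ and $\phi=K$. In the second, $\xi_i=1$ and $\phi(t)=tK(t)$. In both, $\phi$ is Lipschitz with exponential tails.

Put $B=C'\sqrt{\log(e/\kappa)}$, with $C'$ large. As $a/n\le\rho\le a$, it suffices to prove, uniformly in $(a,b,v)$, that

$$
|U-\mathbb EU|\le C\big(\sqrt\kappa+\sqrt{a\kappa/n}+Ba\kappa^2\big). \tag{A.7}
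$$

For now fix $(a,b,v)$ and let $x=C''k\ell=C''n\kappa$. Split $\xi_i=\xi_i'+\xi_i''$, where $\xi_i'=\xi_i\mathbb 1(|\xi_i|\le B)$.

**Step 2: the truncated part.** Let $f=S_{12}\xi_1'\phi_a(z_1-z_2)$. The density bound in (A1) gives

$$
\mathbb E_1|f|\le C,\quad \mathbb E_2|f|\le C|\xi_1'|,\quad \mathbb E_1f^2\le Ca,\quad \mathbb E_2f^2\le CaB^2,\quad |f|\le CaB .
$$

The two linear terms in Hoeffding's decomposition are thus averages of sub-Gaussian variables. They are at most $C\sqrt\kappa$ with probability $1-Ce^{-x}$.

Schur's test gives $\|f\|_{L^2\to L^2}\le CB$. The bounds on the four norms in (A.6) pass, up to constants, to the symmetrized degenerate part of $f$. That part therefore contributes at most

$$
C\big(\sqrt{a\kappa/n}+B\kappa+B\sqrt a\,\kappa^{3/2}+Ba\kappa^2\big).
$$

This is within (A.7), since $\sqrt a\,\kappa^{3/2}\le\kappa+a\kappa^2$ and $B\kappa\le C\sqrt\kappa$.

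**Step 3: the remainder.** The choice of $B$ gives $\mathbb Ee^{|\xi_1''|}\le1+\kappa$. By Markov's inequality, $n^{-1}\sum_i|\xi_i''|\le C\kappa$ with probability $1-e^{-x}$.

Conditionally on $z_i$, the variables $|\phi_a(z_i-z_j)|$ are independent, are bounded by $Ca$, and have mean at most $C$. By Bernstein's inequality, their average over $j\ne i$ is at most $C(1+a\kappa)$ for every $i$, with probability $1-ne^{-x}$.

The part of $U$ involving $\xi''$ is therefore at most $C(\kappa+a\kappa^2)$ in absolute value. Its mean is $O(\kappa)$. This proves (A.7) at a fixed $(a,b,v)$.

**Step 4: uniformity.** With probability $1-C/(d\vee n)$, all entries of $\mathbb X$ are at most $d\vee n$ in absolute value. On this event, $U$ and $\mathbb EU$ are Lipschitz in $(a,b,v)$ with constant $(d\vee n)^C$. A net of $e^{Ck\ell}$ points, covering all supports of size $k$, then approximates both within $1/n$. Choose $C''$ large and take a union bound over the net and over $k$. ∎

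### A.3 Proof of Theorem 3.3

We work on the event of Lemma 3.2. Let $T_0=\operatorname{supp}(\beta^\circ)$. For $|T|\le k_n$, (3.5) bounds the right side of (3.4) by

$$
\eta\lambda\sqrt{|T|},\qquad \eta=C(C_0^{-1}+c_0). \tag{A.8}
$$

We choose $c_0$ small and then $C_0\ge1/c_0$ large, so that $\eta$ is as small as needed.

**Part (i).** Let $\hat\beta$ be stationary, $\rho=\|\hat\beta\|$ and $T=T_0\cup\operatorname{supp}(\hat\beta)$. Suppose that $|T|\le k_n$.

We first check that (3.4) applies. By (2.1), $\|u(z)\|\le C\alpha/\sqrt n$ for every $z$. Stationarity and (3.3) give

$$
\lambda\|\hat\beta_{-1}\|_1=-\langle\nabla\hat{\mathcal L}(\hat\beta),\hat\beta-e_1\rangle\le\sup_t|tK(t)|+C\alpha .
$$

Hence $\rho\le Cn^{3/2}\le n^2$.

From here on we use only two consequences of stationarity:

$$
|\nabla_j\hat{\mathcal L}(\hat\beta)|\ge\lambda\quad(j\in T\setminus T_0),\qquad
\langle\nabla\hat{\mathcal L}(\hat\beta),\hat\beta-\beta^\circ\rangle\le\lambda(\|\beta^\circ\|_1-\|\hat\beta\|_1). \tag{A.9}
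$$

The first gives $\lambda\sqrt{|T|}\le\lambda\sqrt s+\|\nabla\mathcal L(\hat\beta)\|+\eta\lambda\sqrt{|T|}$, so that

$$
\lambda\sqrt{|T|}\le2\lambda\sqrt s+2\|\nabla\mathcal L(\hat\beta)\|. \tag{A.10}
$$

Suppose $\rho\le5M$, and put $r=\|\hat\beta-\beta^\circ\|$. By (3.1) and (A.10), $\lambda\sqrt{|T|}\le C(r+r_n)$. The second part of (A.9) then gives

$$
cr^2-C\alpha^{-2q}\le\lambda\sqrt s\,r+C\eta(r+r_n)r .
$$

For small $\eta$ this forces $r\le Cr_n$, and then $|T|\le Cr_n^2/\lambda^2$. Thus (3.6) holds.

Suppose instead that $\rho>5M$. Combining (3.2) with (A.8)–(A.10) gives

$$
c/\rho-C\eta(1/\rho+\lambda\sqrt s)\le\lambda(2M\sqrt s-\rho).
$$

For small $\eta$ this becomes

$$
1/\rho+\lambda\rho\le C\lambda\sqrt s, \tag{A.11}
$$

which is impossible when $\rho\le c/(\lambda\sqrt s)$.

**Part (ii).** The left side of (A.11) is at least $2\sqrt\lambda$. So (A.11) is also impossible when $\lambda s\le c$.

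Now let $A\ge C_0\alpha$. Then $k_n=\lfloor n/\ell\rfloor$. Take any stationary point, let $T'$ be its support without the first coordinate, and put $\kappa=|T'|\ell/n$. By (2.1) and (3.3),

$$
A^2\kappa=\lambda^2|T'|=\|\mathbb X_{T'}^\top u(\mathbb X\hat\beta)\|^2\le C\alpha^2(1+\kappa).
$$

For large $C_0$ this gives $\kappa\le1/4$. Together with $1\le s\le n/(4\ell)$, it implies $\|\hat\beta\|_0+s\le k_n$.

**Part (iii).** Let $\hat\beta$ minimize $Q$ over the compact set

$$
\{\beta:\ \beta_1=1,\ \|\beta-\beta^\circ\|\le1,\ |T_0\cup\operatorname{supp}(\beta)|\le k_n\},
$$

and define $T$ as before. Shrinking a coordinate in $T\setminus T_0$ stays within this set, and so does moving towards $\beta^\circ$. Hence (A.9) holds, and the proof of (i) gives (3.6). For small $r_n$, we have $\|\hat\beta-\beta^\circ\|<1$.

Let $E=T\cup\{j:|\nabla_j\hat{\mathcal L}(\hat\beta)|\ge\lambda\}$. Inequality (A.10) applies to every set between $T$ and $E$ of size at most $k_n$. It bounds that size by $Cr_n^2/\lambda^2<k_n$. Therefore $|E|<k_n$, and $\hat\beta$ is a local minimizer among vectors supported in $E$.

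Near $\hat\beta$ we have $|\nabla_j\hat{\mathcal L}|<\lambda$ for all $j\notin E$. Setting those coordinates to zero thus cannot increase $Q$. Hence $\hat\beta$ is a local minimizer of $Q$. ∎

### A.4 Proof of Proposition 3.5

By (3.1), there are small constants $\gamma,\omega$ such that, whenever $\beta_1=1$ and $\|\beta\|\le5M$,

$$
\|\beta-\beta^\circ-\gamma\nabla\mathcal L(\beta)\|\le(1-4\omega)\|\beta-\beta^\circ\|+C\alpha^{-q}.
$$

Let $m=\lceil s/\omega^2\rceil$. Taking $c$ small in Corollary 3.4(b) ensures that $s+2m\le k_n$. For large $n$ we also have $R_t\le2M$.

We show by induction that $\|\beta^t-\beta^\circ\|\le R_t$ and that $\beta^t$ has at most $m$ nonzero entries outside $T_0$. Both hold at $t=0$.

Put $x=\beta^t-\gamma\nabla\hat{\mathcal L}(\beta^t)$. Consider any $T\supset T_0\cup\operatorname{supp}(\beta^t)$ with $|T|\le s+2m$. By (A.8) and $\alpha^{-q}\le\lambda\sqrt s$, for large $C_1$,

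$$
\|(x-\beta^\circ)_T\|\le(1-4\omega)R_t+C\lambda\sqrt s\le(1-2\omega)R_t .
$$

If $m$ coordinates of $x$ outside $T_0$ exceeded $\omega R_t/\sqrt s$ in absolute value, including them in $T$ would contradict this bound. So fewer than $m$ survive the thresholding, and we may include them all in $T$.

Thresholding reduces the error outside $T_0$ and adds at most $\omega R_t$ on $T_0$. Thus $\|\beta^{t+1}-\beta^\circ\|\le(1-\omega)R_t\le R_{t+1}$. Finally, $\|\beta^\circ-\beta^*\|\le CR_t$. ∎

### A.5 Proof of Theorem 3.6(i)

All events used below have probability tending to one. Let $P=\{i:Y_i=1\}$ and $N=\{j:Y_j=0\}$. Up to an additive constant, $\hat{\mathcal L}(\beta)=\Psi(\mathbb X\beta)$, where

$$
\Psi(z)=\frac2{n(n-1)}\sum_{i\in P,\,j\in N}\int_{\alpha(z_i-z_j)}^\infty K(t)\,dt .
$$

Define $\tilde\Psi$ in the same way, with $\tilde K(t)=K(t_+)$ in place of $K$. It is convex, and it agrees with $\Psi$ on the open set $\{z:\min_Pz_i>\max_Nz_j\}$. The main task is to show that a minimizer of the convexified objective has its fitted values in this set.

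We use the quotient property (Wojtaszczyk, 2010; Foucart and Rauhut, 2013, Chapter 11). Let $Z$ be an $n\times d'$ standard Gaussian matrix with $d'\ge2n$. With probability at least $1-e^{-cn}$, every $y\in\mathbb R^n$ equals $Zx$ for some $x$ with $\|x\|_1\le C\|y\|/\sqrt{\log(ed'/n)}$.

Apply this to the last $d-1$ columns of $\mathbb X$. Since $d\ge n^2$, every $z\in\mathbb R^n$ equals $\mathbb X\beta$ for some $\beta$ with

$$
\beta_1=1,\qquad \lambda\|\beta_{-1}\|_1\le CA(1+\|z\|/\sqrt n). \tag{A.12}
$$

Minimizing $\|\beta_{-1}\|_1$ for given $\mathbb X\beta$ is a linear program with $n$ equality constraints. Global minimizers of $Q$ and of its convexification may therefore be chosen with $\|\beta\|_0\le n+1$, and we choose them so.

**Step 1: a good fit is far from $\beta^*$.** The sets

$$
I_0=\{i\in P:X_i^\top\beta^*\le-1\},\qquad J_0=\{j\in N:X_j^\top\beta^*\ge1\}
$$

each have at least $c_1n$ elements. Suppose that $X_i^\top\beta>X_j^\top\beta$ for at least half of the pairs in $I_0\times J_0$. For these pairs, $y=\mathbb X(\beta-\beta^*)$ satisfies $y_i-y_j\ge2$, and so $y_i^2+y_j^2\ge2$. Summing gives $\|y\|^2\ge c_1^2n$. If $\|\beta\|_0\le n+1$, then (3.3) gives $\|y\|\le C\sqrt{n\ell}\,\|\beta-\beta^*\|$. Both parts of (3.8) follow.

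**Step 2: very small penalties.** Apply (A.12) with $z_i=L_0Y_i/\alpha$. A global minimizer $\beta$ of $Q$ then satisfies

$$
\Psi(\mathbb X\beta)\le1-F(L_0)+CA(1+L_0).
$$

Choose $L_0$ large and then $a_0\in(0,1)$ small, so that this is at most $c_1^2/2$ when $A\le a_0$. Each pair in $P\times N$ that is not strictly ordered adds at least $n^{-2}$ to $\Psi$. Step 1 therefore applies, which settles the case $A\le a_0$.

**Step 3: the convexified problem.** From now on $a_0<A\le c\alpha/\log n$. Let $\tilde\beta$ minimize $\tilde Q(\beta)=\tilde\Psi(\mathbb X\beta)+\lambda\|\beta_{-1}\|_1$ subject to $\beta_1=1$. Taking $z=0$ in (A.12) gives $\tilde Q(\tilde\beta)\le CA$. Also, for every $z$,

$$
\tilde\Psi(z)\ge\frac{2K(0)\alpha}{n(n-1)}\sum_{i\in P,\,j\in N}(z_j-z_i)_+ . \tag{A.13}
$$

We first bound $\|\tilde\beta\|$. Let

$$
W(\beta)=\frac1{n(n-1)}\sum_{i\ne j}Y_i(1-Y_j)\{(X_j-X_i)^\top\beta\}_+ .
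$$

The event $(X_2-X_1)^\top\beta\ge\|\beta\|$ has probability above $0.2$. The event $|X_1^\top\beta^*|\vee|X_2^\top\beta^*|\le C$ has probability above $0.9$, and on it $\mathbb P(Y_1=1,Y_2=0\mid X_1,X_2)\ge c$. Hence $\mathbb EW(\beta)\ge c\|\beta\|$.

Write $W$ as an average of means over disjoint pairs. Jensen's inequality, symmetrization and the contraction inequality give

$$
\mathbb E\exp\Big\{t\sup_{\|\beta\|_1\le1}|W(\beta)-\mathbb EW(\beta)|\Big\}\le2d\,e^{Ct^2/n},\qquad t>0.
$$

By Markov's inequality and homogeneity, $W(\beta)\ge c\|\beta\|-C\lambda_0\|\beta\|_1$ for all $\beta$. Now (A.13) gives $W(\tilde\beta)\le CA/\alpha$, and the bound on the penalty gives $\lambda_0\|\tilde\beta\|_1\le C$. Thus $\|\tilde\beta\|\le R$ for a constant $R\ge1$.

Next let $u=-\nabla\tilde\Psi(\mathbb X\tilde\beta)$. It is positive on $P$ and negative on $N$, and we put

$$
\Sigma=\sum_{i\in P}u_i=\sum_{j\in N}|u_j|.
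$$

Optimality gives $|(\mathbb X^\top u)_k|\le\lambda$ for $k\ge2$. Applying the quotient property to $y=u$ shows that $\|u\|^2\le C\lambda\|u\|/\sqrt\ell$. Therefore

$$
\Sigma\le\sqrt n\,\|u\|\le CA. \tag{A.14}
$$

**Step 4: no coordinate of $u$ is large.** We claim that

$$
\|u\|_\infty\le C\sqrt{\log n}\;\Sigma/n. \tag{A.15}
$$

Put $V=\mathbb X\beta^\dagger$, and let $\mathcal F$ be generated by $(X_{k1},V_k,Y_k)_{k\le n}$. For $\beta_1=1$ we can write $\mathbb X\beta=\pi(\beta)+G\beta$, where

$$
\pi(\beta)=\mathbb Xe_1+(\beta^\top\beta^\dagger)V,\qquad G=\mathbb X(I_d-e_1e_1^\top-\beta^\dagger\beta^{\dagger\top}).
$$

The matrix $G$ has i.i.d. Gaussian rows and is independent of $\mathcal F$.

For a small constant $c_2$, choose $\mathcal F$-measurable sets of size $m=\lfloor c_2n\rfloor$,

$$
I\subset\{k\in P:X_{k1}\le-2,\ |V_k|\le1/R\},\qquad J\subset\{k\in N:X_{k1}\ge2,\ |V_k|\le1/R\}.
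$$

Whenever $\|\beta\|\le R$, the vector $\pi(\beta)$ is at most $-1$ on $I$ and at least $1$ on $J$, and $\|\pi(\beta)\|_\infty\le C\sqrt{\log n}$. Below, a bar denotes an average over $I$ or $J$.

Fix $i\in P$. For $\tau=C_2\sqrt{\log n}$, with $C_2$ chosen later, define

$$
\zeta=e_i-(1+\tau)\mathbf 1_I/m+\tau\mathbf 1_J/m\in\mathbb R^n .
$$

For large $n$ we have $\|\zeta\|\le2$. Add $\zeta$ to the design as an unpenalized column, and consider

$$
\min\big\{\tilde\Psi(\mathbb X\beta+t\zeta)+\lambda\|\beta_{-1}\|_1:\ t\in\mathbb R,\ \beta_1=1,\ \|\beta\|\le R\big\}. \tag{A.16}
$$

The differences $\zeta_k-\zeta_j$ take both signs on $P\times N$, so the minimum is attained by (A.13). Let $(\beta',t')$ be a minimizer with the smallest $\|\beta'\|$. Convexity makes $\beta'$ unique. Put $z'=\mathbb X\beta'+t'\zeta$. We show that $t'<0$ by bounding the three terms in

$$
t'\|\zeta\|^2=\langle\zeta,z'\rangle-\langle\zeta,\pi(\beta')\rangle-\zeta^\top G\beta'. \tag{A.17}
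$$

*The third term.* After minimization over $t$, problem (A.16) depends on $G$ only through $(I_n-\zeta\zeta^\top/\|\zeta\|^2)G$. Given $\mathcal F$, this matrix is independent of $G^\top\zeta$. Hence $\zeta^\top G\beta'$ is conditionally a centred Gaussian with variance at most $4R^2$. By a union bound, $|\zeta^\top G\beta'|\le4R\sqrt{\log n}$ for all $i\in P$ simultaneously.

*The second term.* The choice of $I$ and $J$ gives $\langle\zeta,\pi(\beta')\rangle\ge2\tau-C\sqrt{\log n}$.

*The first term.* The value of (A.16) is at most $\tilde Q(\tilde\beta)\le CA$. By (A.13),

$$
v:=m^{-2}\sum_{k\in I,\,j\in J}(z_j'-z_k')_+\le CA/\alpha\le1/2 .
$$

Let $u'=-\nabla\tilde\Psi(z')$. Optimality in $t$ gives $\langle u',\zeta\rangle=0$, so $u_i'>2\bar u_I'$. At least half of the indices $k\in I$ then have $u_k'<u_i'$. On $P$, the entry $u_k'$ is a common nonincreasing function of $z_k'$, so these indices have $z_k'>z_i'$.

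Put $\Gamma=\bar z_I'-\bar z_J'$, and note that $\Gamma\ge-v$. By Jensen's inequality,

$$
z_i'-\bar z_J'\le\frac2m\sum_{k\in I}(z_k'-\bar z_J')_+\le2(\Gamma+v).
$$

It follows that

$$
\langle\zeta,z'\rangle=(z_i'-\bar z_J')-(1+\tau)\Gamma\le2v-(\tau-1)\Gamma\le(\tau+1)v\le\tau .
$$

Inserting the three bounds in (A.17) gives $t'\|\zeta\|^2\le-\tau+C\sqrt{\log n}$, where $C$ does not depend on $C_2$. Thus $t'<0$ for large $C_2$.

Convexity and the optimality conditions at $\tilde\beta$ show that the objective in (A.16) is everywhere at least $\tilde Q(\tilde\beta)-t\langle u,\zeta\rangle$. Its minimum is at most $\tilde Q(\tilde\beta)$, so $t'\langle u,\zeta\rangle\ge0$. Hence $\langle u,\zeta\rangle\le0$, which implies $u_i\le(1+2\tau)\Sigma/m$.

The symmetry $(X,Y)\mapsto(-X,1-Y)$ gives the same bound on $N$. This proves (A.15).

**Step 5: strict separation.** Let $z=\mathbb X\tilde\beta$. Let $i$ minimize $z$ on $P$, and let $j$ maximize $z$ on $N$. For $i'\in P$ and $j'\in N$, the numbers $z_i-z_{j'}$ and $z_{i'}-z_j$ lie between $z_i-z_j$ and $z_{i'}-z_{j'}$, and the two pairs have the same sum. Since $\tilde K$ is log-concave,

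$$
\tilde K\{\alpha(z_i-z_j)\}\,\tilde K\{\alpha(z_{i'}-z_{j'})\}\le\tilde K\{\alpha(z_i-z_{j'})\}\,\tilde K\{\alpha(z_{i'}-z_j)\}.
$$

Summing over $(i',j')$ gives

$$
\frac{2\alpha}{n(n-1)}\tilde K\{\alpha(z_i-z_j)\}\,\Sigma\le u_i|u_j|.
$$

By (A.14) and (A.15), $\tilde K\{\alpha(z_i-z_j)\}\le CA\log n/\alpha$. This is below $K(0)$ if the constant in the hypothesis is small enough. Therefore $z_i>z_j$.

So $Q-\tilde Q$ is constant near $\tilde\beta$, and $\tilde\beta$ is a local minimizer of $Q$. Step 1 gives (3.8). ∎

### A.6 Proof of Theorem 3.6(ii)

By part (i), we may assume that $A\ge c\alpha/\log n$. Then, with $q=2$,

$$
r_n\ge c\alpha\delta/\log n+\alpha^{-2}\ge c(\delta/\log n)^{2/3}\ge c\{s/(n\log n)\}^{1/3}.
$$

Let $\hat\beta$ be a global minimizer of $Q$ with $\|\hat\beta\|_0\le n+1$, and put $r=\|\hat\beta-\beta^*\|$. We may assume that $r\le(s/n)^{1/3}\le n^{-c}$, since otherwise there is nothing to prove. It suffices to show that $r\ge cr_n$.

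Comparison with $e_1$ gives $\lambda\|\hat\beta_{-1}\|_1\le1$. Hence $\lambda\le2$, and so $\alpha\le n$ for large $n$. By (3.3), the vector $y=\mathbb X(\hat\beta-\beta^*)$ satisfies $\|y\|\le C\sqrt{n\ell}\,r$.

**Step 1: the population gradient.** Put $Z=(X_1-X_2)^\top\beta^*\sim N(0,4)$. In model (3.7),

$$
\mathbb E[S_{12}\mid X_1-X_2]=H_0(Z),\qquad H_0(t)=2\Phi(t/\sqrt8)-1,
$$

where $\Phi$ is the standard normal distribution function. Therefore

$$
-\nabla\mathcal L(\beta^*)=\omega_\alpha\beta^*,\qquad \omega_\alpha=\tfrac12\mathbb E[ZH_0(Z)K_\alpha(Z)]\asymp\alpha^{-2}.
$$

The density $\varphi$ in (A.4) is now smooth, and its derivatives have Gaussian decay. Substitute $t=(t'-\nu w)/\mu$ there, so that the kernel becomes $K_\alpha(t')$. For $\|\beta-\beta^*\|\le1/2$, the derivatives of the new integrand in $(\mu,\nu)$ are at most $C(1+|t'|)K_\alpha(t')e^{-c\|x\|^2}$. Hence, uniformly in $\alpha\ge1$,

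$$
\|\nabla\mathcal L(\hat\beta)-\nabla\mathcal L(\beta^*)\|\le Cr. \tag{A.18}
$$

**Step 2: the two biases cannot cancel.** Let $T_0=\operatorname{supp}(\beta^*)$, and note that $\varsigma^2\asymp1/s$. All but $r^2/\varsigma^2=o(s)$ of the indices $j\in T_0\setminus\{1\}$ have $\hat\beta_j>0$. For these indices, $\nabla_j\hat{\mathcal L}(\hat\beta)=-\lambda$. Thus

$$
\big\|\{\nabla\hat{\mathcal L}(\hat\beta)-\nabla\mathcal L(\beta^*)\}_{T_0}\big\|^2\ge cs\big\{(\lambda-\omega_\alpha\varsigma)^2+(\lambda-2\omega_\alpha\varsigma)^2\big\}\ge cr_n^2. \tag{A.19}
$$

**Step 3: $\alpha\le\log^3n$.** The map $u(\cdot)$ in (2.1) is Lipschitz with constant $C\alpha^2/n$. By (3.3),

$$
\big\|\{\nabla\hat{\mathcal L}(\hat\beta)-\nabla\hat{\mathcal L}(\beta^*)\}_{T_0}\big\|\le C\alpha^2\sqrt\ell\,r=O(n^{-c}).
$$

By (3.4), $\|\mathcal E(\beta^*)_{T_0}\|=O(n^{-c})$ as well. Since $r_n\ge\log^{-6}n$, these bounds contradict (A.19). So this case does not occur.

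**Step 4: $\alpha>\log^3n$.** For some $c'>0$, all but $n^{1-c'}$ entries of $y$ are at most $n^{-c'}$ in absolute value. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the variables $X_i^\top\beta^*$. It follows that every interval of length $1/\alpha$ contains at most $Cn/\log^3n$ of the values $X_i^\top\hat\beta$. The exponential tails of $K$ then give

$$
\|u(\mathbb X\hat\beta)\|_\infty\le C\alpha/(n\log^3n).
$$

Stationarity, (2.1) and (3.3) now imply $\lambda\|\hat\beta_{-1}\|_0^{1/2}\le C\alpha\log^{-5/2}n$.

For $T=T_0\cup\operatorname{supp}(\hat\beta)$, we therefore have $\kappa=|T|\ell/n\le C\log^{-3}n$. Since $A\to\infty$ and $\alpha\kappa=o(A)$, (3.4) gives $\|\mathcal E(\hat\beta)_T\|=o(\lambda\sqrt{|T|})$. Then (A.10) holds, and (3.1) yields $\lambda\sqrt{|T|}\le C(r+r_n)$.

Combining these bounds with (A.18) and (A.19) gives $cr_n\le Cr+o(r+r_n)$. Hence $r\ge cr_n$. ∎
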